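\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbf}{\bm{f}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf An elementary proof of the convergence rate for calibrating an ODE from noisy data by a sparse neural network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang, Liu, Yang and Shang estimate the right-hand side of an ordinary differential equation (ODE) by smoothing a noisy trajectory and then fitting a sparse ReLU network. Their proof of the convergence rate relies on an approximation theorem, a composition lemma and an oracle inequality of Schmidt-Hieber. We give a short, self-contained proof that uses none of these. The error is measured along a curve, and a curve meets only $O(M)$ cells of a grid of mesh $1/M$. It is therefore enough to store $O(M)$ Taylor polynomials and to evaluate one fixed polynomial, which takes a bounded number of layers. The argument also improves the rate: the intrinsic dimension and the depth-dependent approximation term disappear, and networks of fixed depth converge at a polynomial rate.
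\end{abstract}

\section{Introduction}

Many processes in the sciences are described by an ODE whose right-hand side has to be learned from noisy measurements of a solution. Let $\bx=(x_1,\ldots,x_d)^\top$ solve a system of order $\nu$ on $[0,1]$, which we write as
\begin{equation}\label{ode}
\bu(t)=\bbf_0(\bz(t)),\qquad \bu=\bx^{(\nu)},\qquad \bz=(\bx,\bx^{(1)},\ldots,\bx^{(\nu-1)}).
\end{equation}
The function $\bbf_0=(f_{0,1},\ldots,f_{0,d})^\top$ of $r_0=\nu d$ variables is unknown. The data are
\[
y_{ji}=x_j(t_{ji})+\epsilon_{ji},\qquad i=1,\ldots,n_j,\quad j=1,\ldots,d,
\]
with independent errors $\epsilon_{ji}\sim N(0,\sigma_j^2)$ and observation times that may differ between components.

\citet{li} proposed a two-stage estimator of $\bbf_0$. Kernel smoothing gives estimates $\widehat\bz$ and $\widehat\bu$, and a sparse network $\widehat\bbf$ with the rectified linear unit (ReLU) activation is fitted to them by least squares. Their Theorem~1 bounds the integrated squared errors of $\widehat\bbf\circ\bz$ and $\widehat\bbf\circ\widehat\bz$ when each $f_{0,j}$ is a composition of H\"older functions of few variables. Its proof approximates every factor of the composition on a full cube, propagates the errors through the composition, and compares $\widehat\bbf$ with two auxiliary least squares fits.

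In this paper we prove the theorem by comparing $\widehat\bbf$ with a single explicit network, which is accurate only on the trajectory $\bz([0,1])$. Since the trajectory is one-dimensional, there is no curse of dimensionality to overcome, and the network need not imitate the composition. The tools are Taylor's formula, piecewise linear interpolation and the inequality of arithmetic and geometric means. No result on neural networks is quoted.

Section~\ref{sec:related} discusses earlier work and the origin of the ingredients. Section~\ref{sec:method} defines the estimator, states the theorem, and compares its hypotheses with the printed ones, some of which have to be made precise. Section~\ref{sec:conclusion} concludes. The proof is in the Appendix.

\medskip
\noindent{\bf Terminologies and Notation:} We write $|\cdot|$ for the Euclidean norm and $\|\bm g\|^2=\int_0^1|\bm g(t)|^2dt$. For a vector or matrix $A$, $|A|_\infty$ is the largest absolute value of an entry and $|A|_0$ is the number of nonzero entries. The ReLU $\sigma(a)=\max(a,0)$ acts on vectors coordinatewise, and $a\wedge b=\min(a,b)$. Limits are taken as $n=\min_j n_j\to\infty$. The system \eqref{ode}, its solution, the noise levels, the kernels and the bound $F$ below are fixed, and constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on them. The depth, widths and sparsity of the network may vary with $n$.

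\section{Related Work}\label{sec:related}

Smoothing the data and then matching derivatives is a classical approach to parametric ODEs; see \citet{brunel} and \citet{gk}. In the nonparametric setting, \citet{schotz} studies recovery of $\bbf_0$ on a whole cube, which requires trajectories that cover the cube. The only earlier proof we know of the theorem considered here is that of \citet{li}. It invokes three results of \citet{sh20}: Theorem~5 on the approximation of H\"older functions, Lemma~3 on compositions, and the oracle inequality in Theorem~2.

It is well known that networks approximate faster on sets of low dimension; see \citet{sh19}, \citet{ni} and \citet{nl}. The closest result to our Lemma~\ref{lem:net} is due to \citet{ni}, who use sparse networks of bounded depth with polynomially large weights. We do not claim the approximation rate as new. Our contribution is to reduce the theorem of \citet{li} to approximation on a curve, and to give a short construction inside their network class.

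The devices in that construction are also known. Squaring by iterated zigzag functions is due to \citet{y17}, who built on \citet{telgarsky}. Versions of bounded depth appear in \citet{pv} and \citet{lu}. The latter paper also looks up the Taylor coefficients first and multiplies afterwards, as we do. Our partition of unity consists of the spike functions of \citet{y18}. Trading large weights for additional layers appears in \citet[Proposition~A.1]{pgeb} and \citet[Proposition~H.4]{osb}. We prove each of these facts in the form needed.

\section{Methodology and Main Theorem}\label{sec:method}

\subsection{Stage 1: Kernel Estimator}\label{sec:kernel}

Assume $\bx\in C^k[0,1]$ with $k\ge\nu+2$, and put
\[
\delta_n=n^{-2(k-\nu)/(2k+1)}.
\]
For each $j$, let $0=s_0\le\cdots\le s_{n_j}=1$ satisfy $t_{ji}\in[s_{i-1},s_i]$ and $s_i-s_{i-1}\lesssim1/n_j$. The entries of $\widehat\bz$ and $\widehat\bu$ are the estimators of \citet{gm},
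\begin{equation}\label{kernel}
\widehat x_j^{(\kappa)}(t)=\frac1{h^{\kappa+1}}\sum_{i=1}^{n_j}y_{ji}\int_{s_{i-1}}^{s_i}K_\kappa\Big(\frac{t-w}{h}\Big)dw,\qquad 0\le\kappa\le\nu,
\end{equation}
with bandwidths $h=h_{j\kappa}$. The kernel $K_\kappa$ is square integrable and supported in $[-1,1]$. For some integer $\mu_\kappa$ with $k-\nu\le\mu_\kappa\le k-\kappa$, its moments of order less than $\kappa+\mu_\kappa$ vanish, except the $\kappa$th, which is $(-1)^\kappa\kappa!$. For $\kappa\ge1$ and $t\notin[h,1-h]$, it is replaced by a boundary kernel with the same moment conditions, uniformly bounded $L_2$ norm, and support in $[-1,1]\cap[(t-1)/h,t/h]$. These conditions cover the kernels of \citet{li}, who make no boundary correction for $\kappa=0$.

For $t\in[h,1-h]$, and for all $t\in[0,1]$ when $\kappa\ge1$, we have the classical bound
\begin{equation}\label{mse}
E\big|\widehat x_j^{(\kappa)}(t)-x_j^{(\kappa)}(t)\big|^2\lesssim h^{2\mu_\kappa}+(n_jh^{2\kappa+1})^{-1}.
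\end{equation}
Indeed, by the Cauchy--Schwarz inequality the squared weights of the $y_{ji}$ in \eqref{kernel} sum to $O(n_j^{-1}h^{-2\kappa-1})$. In the mean, replacing $x_j(t_{ji})$ by $x_j(w)$ under the $i$th integral costs $O(n_j^{-1}h^{-\kappa})$. What remains is $h^{-\kappa}\int K_\kappa(w)x_j(t-hw)dw$, which equals $x_j^{(\kappa)}(t)+O(h^{\mu_\kappa})$ by Taylor's formula.

\citet{li} do not specify the order of the bandwidths. We allow either of the following choices.
\begin{itemize}
\item[(a)] The optimal bandwidths $h_{j\kappa}\asymp n_j^{-1/(2\mu_\kappa+2\kappa+1)}$. For kernels of common order, $\kappa+\mu_\kappa=k$, this is the usual choice $n_j^{-1/(2k+1)}$. The bound \eqref{mse} is $O(\delta_n)$ for $\kappa=\nu$ and $O(n^{-2(k-\nu)/(2k-1)})$ for $\kappa<\nu$.
\item[(b)] One bandwidth $h_j\asymp n_j^{-\theta}$ for all $\kappa$, where $1/(2k+1)<\theta\le1/(2k-1)$. The bound \eqref{mse} is $O(n^{-2(k-\nu-1)\theta})$ for $\kappa=\nu$ and $O(n^{-2(k-\nu)\theta})$ for $\kappa<\nu$.
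\end{itemize}
Let $\bar h=\max_{j,\kappa}h_{j\kappa}$. In both cases Markov's inequality gives, for some constant $\rho>0$,
\begin{equation}\label{stage1}
\bar h+\|\widehat\bu-\bu\|^2=O_P(\delta_n^{\rho}),\qquad
\int_{\bar h}^{1-\bar h}|\widehat\bz(t)-\bz(t)|^2dt=O_P(\delta_n^{1+\rho}).
\end{equation}
Nothing else about the estimators \eqref{kernel} will be used.

\subsection{Stage 2: Deep Neural Network Estimator}

We recall the function classes of \citet{li}.

\begin{definition}
Let $\ell$ be the largest integer less than $\beta>0$. A function is $(\beta,C)$-H\"older smooth if its partial derivatives of orders $0,\ldots,\ell$ are bounded by $C$, and those of order $\ell$ are H\"older continuous with exponent $\beta-\ell$ and constant $C$.
\end{definition}

\begin{definition}
The class $\mathcal{CS}=\mathcal{CS}(L_*,\bm r,\tilde{\bm r},\bm\beta,\bm a,\bm b,\bm C)$ consists of the compositions $\bm g_{L_*}\circ\cdots\circ\bm g_0$, where $\bm g_i:[a_i,b_i]^{r_i}\to[a_{i+1},b_{i+1}]^{r_{i+1}}$, $r_{L_*+1}=1$, and each component of $\bm g_i$ is a $(\beta_i,C_i)$-H\"older smooth function of $\tilde r_i\ge1$ of the variables. Put $\beta_i^*=\beta_i\prod_{l>i}(\beta_l\wedge1)$. The intrinsic smoothness $\beta^*$ and intrinsic dimension $r^*$ are the values of $\beta_i^*$ and $\tilde r_i$ at an index that minimizes $\beta_i^*/\tilde r_i$.
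\end{definition}

Our proof works with the exponent
\[
\alpha=\min_{0\le i\le L_*}\beta_i^*\ \ge\ \beta^*/r^*.
\]

\begin{definition}
For $\bm p=(r_0,p_1,\ldots,p_L,d)$, the class $\cF_2(L,\bm p,\tau,F)$ consists of the networks
\[
\bbf(\by)=W_L\sigma_{\bm v_L}\cdots W_1\sigma_{\bm v_1}W_0\,\by,\qquad \sigma_{\bm v}(\cdot)=\sigma(\cdot-\bm v),
\]
with $p_l$ units in the $l$th hidden layer, such that, with $\bm v_0=\bm 0$,
\[
\max_{0\le l\le L}\big(|W_l|_\infty+|\bm v_l|_\infty\big)\le1,\qquad
\sum_{l=0}^L\big(|W_l|_0+|\bm v_l|_0\big)\le\tau,\qquad
\sup_{\by\in\bbR^{r_0}}|\bbf(\by)|_\infty\le F.
\]
\end{definition}

The estimator $\widehat\bbf$ is any minimizer of $\|\bbf\circ\widehat\bz-\widehat\bu\|$ over $\cF_2(L,\bm p,\tau,F)$.

\begin{theorem}\label{thm}
Suppose that $f_{0,j}\in\mathcal{CS}$ for all $j$, that $\bz$ takes values in the domain $[a_0,b_0]^{r_0}$, and that Stage~1 is as in Section~\ref{sec:kernel}. Let $N=\min_{1\le l\le L}p_l$, $\tau\asymp LN$ and $F\ge\max(C_0,\ldots,C_{L_*},1)$. Then
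\begin{align}
\int_0^1\big|\widehat\bbf(\bz(t))-\bbf_0(\bz(t))\big|^2dt&=O_P(\varsigma_n),\label{first}\\
\int_0^1\big|\widehat\bbf(\widehat\bz(t))-\bbf_0(\bz(t))\big|^2dt&=O_P(\varsigma_n),\label{second}
\end{align}
where
\[
\varsigma_n=(1+N^L)\,n^{-2(k-\nu)/(2k+1)}+(N2^{-L})^{2\prod_{l=1}^{L_*}(\beta_l\wedge1)}+N^{-2\beta^*/r^*}.
\]
Moreover, there is a constant $L_0$ such that, if $L\ge L_0$, both bounds hold with $\varsigma_n$ replaced by the smaller quantity $\xi_n=N^L\delta_n+N^{-2\alpha}$.
\end{theorem}

The bounds \eqref{first} and \eqref{second} are those of \citet[Theorem~1]{li}. Their lower bound on $N$ is not needed. Three other points of comparison should be noted.

\begin{enumerate}
\item \emph{Width.} In the printed statement, the minimum defining $N$ includes the output layer, so that $N\le d$. Read this way, $\varsigma_n$ is bounded away from zero, and the statement holds for every $\tau$ and every bandwidth because both integrals are at most $4dF^2$. The authors go on to let $N\to\infty$, so the hidden layers are meant.
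\item \emph{Sparsity.} The printed condition is $\tau\lesssim LN$. Once $N$ may grow, a lower bound is necessary, since $\tau=0$ forces $\widehat\bbf=\bm 0$. The original proof needs a budget of order $LN$ for its approximating network. We use the lower bound only through $\tau\ge N+2dL$.
\item \emph{Bandwidth.} The endpoint $\theta=1/(2k+1)$ of (b) satisfies \eqref{stage1} if $\mu_\kappa>k-\nu$ for all $\kappa<\nu$. If some of these kernels have only $\mu_\kappa=k-\nu$, Remark~\ref{rem} still gives \eqref{second}, and it gives \eqref{first} when $\tau\le LN/2$. For larger $\tau$ at this endpoint, we prove \eqref{first} only with $(2\tau/L)^L$ in place of $N^L$. The original proof has the same limitation: it arrives at $(\tau/L)^L$ and then writes $N^L$ for it.
\end{enumerate}

The two terms of $\xi_n$ are the effect of perturbing the input of the network and the approximation error along the trajectory. Taking a fixed $L\ge L_0$ and $N\asymp\delta_n^{-1/(L+2\alpha)}$ gives the polynomial rate $\delta_n^{2\alpha/(L+2\alpha)}$. No architecture makes $\varsigma_n$ this small. Indeed, $\varsigma_n<1$ forces $N<2^L$ and $N^L<n$, hence $N<2^{\sqrt{\log_2n}}$.

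\section{Conclusion}\label{sec:conclusion}

The rate of \citet{li} follows from an explicit approximation along one curve and a Lipschitz bound for sparse networks. The proof shows that the exponent is free of $d$ because the loss is confined to the trajectory. The numbers $\tilde r_i$ of active variables play no role, and an arbitrary $\beta$-H\"older function of all $\nu d$ variables has $\alpha=\beta$. We do not claim that the rate $\xi_n$ is optimal, since the factor $N^L$ comes from a worst-case bound over the whole network class.

\appendix

\section{Proof of Theorem \ref{thm}}

Three lemmas produce the network with which $\widehat\bbf$ is compared. The first is the only place where the compositional structure enters.

\begin{lemma}\label{lem:taylor}
Let $f\in\mathcal{CS}$ and $Q=[a_0,b_0]^{r_0}$. There are polynomials $P_{\bw}$, $\bw\in Q$, with uniformly bounded degrees and coefficients, such that $|f(\by)-P_{\bw}(\by)|\lesssim|\by-\bw|^\alpha$ for all $\by,\bw\in Q$.
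\end{lemma}

\begin{proof}
Let $\alpha_0=\beta_0$ and $\alpha_i=\min\{\alpha_{i-1}(\beta_i\wedge1),\beta_i\}$, so that $\alpha_{L_*}=\alpha$. We prove the assertion for $G_i=\bm g_i\circ\cdots\circ\bm g_0$ with exponent $\alpha_i$. For $i=0$ it is Taylor's formula.

Suppose that $P_{\bw}$ works for $G_{i-1}$, and let $T_{\bw}$ be the Taylor polynomial of $\bm g_i$ at $G_{i-1}(\bw)$. Both families are uniformly bounded and uniformly Lipschitz on bounded sets. As $P_{\bw}(\bw)=G_{i-1}(\bw)$, it follows that $|G_{i-1}(\by)-G_{i-1}(\bw)|\lesssim|\by-\bw|^{\alpha_{i-1}\wedge1}$. Adding and subtracting $T_{\bw}(G_{i-1}(\by))$ then gives
\[
|G_i(\by)-T_{\bw}(P_{\bw}(\by))|\lesssim|\by-\bw|^{\beta_i(\alpha_{i-1}\wedge1)}+|\by-\bw|^{\alpha_{i-1}}\lesssim|\by-\bw|^{\alpha_i}.
\]
So $T_{\bw}\circ P_{\bw}$ works for $G_i$.
\end{proof}

We ignore the constraints of $\cF_2$ at first. Call a sequence $(\psi_M)_{M\ge2}$ of maps between two fixed Euclidean spaces \emph{lean} if $\psi_M$ is an alternating composition of affine maps and $\sigma$ with a fixed number of layers, $O(M)$ units and $O(M)$ nonzero coefficients, all bounded by a fixed power of $M$. The identity $a=\sigma(a)-\sigma(-a)$ lets us join two networks, or add a layer, at the cost of a constant factor in these counts. Hence compositions, tuples and linear combinations of a fixed number of lean sequences are lean. Since $\max(a,b)=a+\sigma(b-a)$, any fixed expression in affine maps, maxima and minima is a fixed network.

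\begin{lemma}\label{lem:poly}
For every polynomial $\Pi$ and bounded set $S$ there is a lean sequence $(\Pi_M)$ with $\sup_S|\Pi_M-\Pi|\lesssim M^{-\alpha}$.
\end{lemma}

\begin{proof}
Start with $q(a)=a(1-a)$ on $[0,1]$. Let $q_M$ and $Z_M$ be piecewise linear with knots $i/M$, where $q_M(i/M)=q(i/M)$ and $Z_M(i/M)=i\bmod2$. Both are linear combinations of $\sigma(a-i/M)$, $0\le i<M$, with coefficients $O(M)$, so both are lean. On $[i/M,(i+1)/M]$,
\[
q(a)-q_M(a)=\Big(a-\frac iM\Big)\Big(\frac{i+1}M-a\Big)=M^{-2}q(Z_M(a)),
\]
because $Z_M(a)$ is $Ma-i$ or $1-(Ma-i)$. Writing $Z_M^l$ for the $l$th iterate, we get
\[
q=\sum_{l=0}^{J-1}M^{-2l}\,q_M\circ Z_M^{l}+M^{-2J}\,q\circ Z_M^{J}.
\]
For a fixed integer $J\ge\alpha/2$, the sum is lean and the last term lies in $[0,M^{-\alpha}]$. Since $a^2=R^2-4R^2q\big((a+R)/(2R)\big)$, the lemma holds for $a^2$ on any interval $[-R,R]$.

Now consider the bounded functions on $S$ that have lean approximations with error $O(M^{-\alpha})$. They form a vector space containing the affine functions. Composing with the approximate square on a large enough interval shows that this space is closed under squaring. By $4ab=(a+b)^2-(a-b)^2$ it is closed under products, so it contains $\Pi$.
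\end{proof}

\begin{lemma}\label{lem:net}
If $L$ and $N$ exceed suitable constants, there is $\bbf_*\in\cF_2(L,\bm p,N+2dL,F)$ with $\sup_{0\le t\le1}|\bbf_*(\bz(t))-\bu(t)|\lesssim N^{-\alpha}$.
\end{lemma}

\begin{proof}
\emph{Step 1: a lean approximation on the trajectory.} For $\by\in\bbR^{r_0}$ let
\[
\phi(\by)=\sigma\big(1-\max(0,y_1,\ldots,y_{r_0})+\min(0,y_1,\ldots,y_{r_0})\big).
\]
This is the length of the interval $\{a\in[0,1):\by+(a,\ldots,a)\in[0,1)^{r_0}\}$. Hence $\phi$ vanishes outside $[-1,1]^{r_0}$, and $\sum_{\bm m\in\mathbb Z^{r_0}}\phi(\by-\bm m)=1$ because unit cubes tile $\bbR^{r_0}$.

Let $\Lambda$ be the set of $\bm m\in\mathbb Z^{r_0}$ such that $\phi(M\bw-\bm m)>0$ for some point $\bw$ of the trajectory, and choose one such point $\bw_{\bm m}$ for each $\bm m\in\Lambda$. Since $\bz$ is Lipschitz, every $\bm m\in\Lambda$ is within a bounded distance of one of the points $M\bz(i/M)$, $0\le i\le M$. So $\Lambda$ has $O(M)$ elements, each of norm $O(M)$.

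Fix $j$ and apply Lemma~\ref{lem:taylor} to $f_{0,j}$. Write $P_{\bw_{\bm m}}(\by)=\Pi(\bm c_{\bm m},\by)$, where $\bm c_{\bm m}$ is the vector of coefficients and $\Pi(\bm c,\by)=\sum_{\bm\gamma}c_{\bm\gamma}\by^{\bm\gamma}$ is one fixed polynomial in $(\bm c,\by)$. Define
\[
\bm\Gamma_M(\by)=\sum_{\bm m\in\Lambda}\phi(M\by-\bm m)\,\bm c_{\bm m}.
\]
This sequence is uniformly bounded. It is lean, as it runs $O(M)$ copies of the fixed network $\phi$ side by side. If $\by$ is on the trajectory, the weights $\phi(M\by-\bm m)$, $\bm m\in\Lambda$, sum to one and vanish unless $|\by-\bw_{\bm m}|_\infty\le2/M$. As $\Pi$ is linear in $\bm c$,
\[
\Pi(\bm\Gamma_M(\by),\by)=\sum_{\bm m\in\Lambda}\phi(M\by-\bm m)P_{\bw_{\bm m}}(\by)=f_{0,j}(\by)+O(M^{-\alpha}).
\]
Replace $\Pi$ by $\Pi_M$ from Lemma~\ref{lem:poly}, and then apply $a\mapsto\max(-F,\min(a,F))$. This truncation does not increase the error, because $|f_{0,j}|\le C_{L_*}\le F$. Doing so for every $j$ gives a lean sequence $\bm\psi_M:\bbR^{r_0}\to[-F,F]^d$ with $\sup_t|\bm\psi_M(\bz(t))-\bu(t)|\lesssim M^{-\alpha}$.

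\emph{Step 2: rewriting $\bm\psi_M$ with small weights.} Using $\bm\psi_M=\sigma(\bm\psi_M)-\sigma(-\bm\psi_M)$, write
\[
\bm\psi_M=(I_d,-I_d)\,\sigma_{\bm v_D}W_{D-1}\cdots\sigma_{\bm v_1}W_0.
\]
Here $D$ is fixed, and all entries are at most $M^B/2$ in absolute value for a fixed integer $B\ge1$. Divide each $W_l$ by $M^B$ and each $\bm v_l$ by $M^{Bl}$, so that their entries are at most $1/2$. By homogeneity of $\sigma$, this divides the $2d$ nonnegative values in layer $D$ by $M^{BD}$.

Two layers without biases multiply these values by $M$: the first makes $2M$ copies of each value with weight $1/2$, and the second adds the copies with weight $1$. Append $BD$ such pairs, then identity layers until there are $L$ hidden layers, and finally $(I_d,-I_d)$. This is possible when $L\ge D+2BD$, and the new network again computes $\bm\psi_M$.

The constraint $|W_l|_\infty+|\bm v_l|_\infty\le1$ holds, since both terms are at most $1/2$ for $l\le D$, while $\bm v_l=\bm 0$ for $l>D$. For some constant $C$, the widths are at most $CM$ and there are at most $CM+2dL$ nonzero parameters. Let $M$ be the integer part of $N/C$, and pad with zeros to reach the widths $\bm p$.
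\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm}}]
Both integrals are at most $4dF^2$, so we may discard those $n$ for which the claimed rate exceeds a positive constant. If $L<L_0$, the middle term of $\varsigma_n$ is at least $4^{-L_0}$. As $\xi_n\le\varsigma_n$, it suffices to prove the bounds with $\xi_n$, and we may assume
\begin{equation}\label{regime}
L\ge L_0,\qquad N\ge N_0,\qquad N^L\delta_n\le1,
\end{equation}
for constants $L_0,N_0$ of our choice. Since $\tau\asymp LN$, we can take them so large that Lemma~\ref{lem:net} applies and, with $\rho$ from \eqref{stage1},
\[
N+2dL\le\tau,\qquad (\tau/L)^{L+1}\le N^{(1+\rho)L},\qquad \rho L\ge2\alpha.
\]
In particular $\bbf_*\in\cF_2(L,\bm p,\tau,F)$ and $\delta_n^\rho\le N^{-\rho L}\le\xi_n$.

The map $\sigma_{\bm v}$ is $1$-Lipschitz. A matrix $W$ with entries in $[-1,1]$ has Frobenius norm, and hence operator norm, at most $|W|_0^{1/2}$. By the inequality of arithmetic and geometric means, the Lipschitz constant of every $\bbf\in\cF_2(L,\bm p,\tau,F)$ therefore satisfies
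\begin{equation}\label{lip}
\operatorname{Lip}(\bbf)^2\le\prod_{l=0}^L|W_l|_0\le\Big(\frac\tau{L+1}\Big)^{L+1}\le N^{(1+\rho)L}.
\end{equation}
Let $\Delta(\bbf)=\|\bbf\circ\widehat\bz-\bbf\circ\bz\|$. Use \eqref{lip} on $[\bar h,1-\bar h]$ and the bound $F$ on the rest of $[0,1]$. By \eqref{stage1} and \eqref{regime},
\[
\sup_{\bbf}\Delta(\bbf)^2\le N^{(1+\rho)L}\int_{\bar h}^{1-\bar h}|\widehat\bz-\bz|^2dt+8dF^2\bar h
=O_P\big((N^L\delta_n)^{1+\rho}+\delta_n^\rho\big)=O_P(\xi_n).
\]
Finally, $\|\widehat\bbf\circ\widehat\bz-\widehat\bu\|\le\|\bbf_*\circ\widehat\bz-\widehat\bu\|$ by the definition of $\widehat\bbf$. The triangle inequality gives
\begin{align}
\|\widehat\bbf\circ\widehat\bz-\bu\|&\le\Delta(\bbf_*)+\|\bbf_*\circ\bz-\bu\|+2\|\widehat\bu-\bu\|,\label{tri1}\\
\|\widehat\bbf\circ\bz-\bu\|&\le\Delta(\widehat\bbf)+\|\widehat\bbf\circ\widehat\bz-\bu\|.\label{tri2}
\end{align}
By the bound on $\Delta$, Lemma~\ref{lem:net} and \eqref{stage1}, both right-hand sides are $O_P(\xi_n^{1/2})$. Since $\bu=\bbf_0\circ\bz$, the theorem follows.
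\end{proof}

\begin{remark}\label{rem}
At the endpoint $\theta=1/(2k+1)$ of choice (b), the bounds \eqref{stage1} always hold with $\delta_n$ in place of $\delta_n^{1+\rho}$. When the target rate is $\varsigma_n$, we may add $N\le2^L$ to \eqref{regime}, since otherwise $\varsigma_n\ge1$. Then \eqref{lip} gives $\operatorname{Lip}(\bbf)^2\lesssim N(\tau/L)^L\le(2\tau/L)^L$, so that
\[
\Delta(\widehat\bbf)^2=O_P\big((2\tau/L)^L\delta_n+N^{-2\alpha}\big).
\]
For $L_0\ge4$ and $N_0\ge8d$, the network $\bbf_*$ has at most $N+2dL\le LN/2$ nonzero parameters, so the same estimate gives $\Delta(\bbf_*)^2=O_P(\xi_n)$. Inserting these two bounds in \eqref{tri1} and \eqref{tri2} proves the assertions made about this endpoint after Theorem~\ref{thm}.
\end{remark}

\end{document}
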